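\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\cor}{cor}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\artanh}{artanh}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}
\title{Least favourable covariance matrices for multiple testing\\ in Gaussian graphical model selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A concentration graph on $N$ vertices is selected from $n$ observations by sample partial correlation tests with a common critical value. It is proved that the critical value computed for a diagonal covariance matrix controls the familywise error rate at level $\alpha$ for every covariance matrix, in finite samples, if $\alpha\le1/4$ and $n-N\ge C_0\log(N/\alpha)$ with an absolute constant $C_0$. For arbitrary $n>N$ and $\alpha$ the same holds up to an error which tends to zero, uniformly, as $N\to\infty$. For ordinary correlations, and for rank tests under a Gaussian copula, the exact statement is proved for $\alpha\le1/4$ with no relation between $n$ and $N$.
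\end{abstract}

\noindent{\bf Keywords:} Gaussian graphical model; Familywise error rate; Least favourable configuration; Max-T procedure; Subset pivotality.

\section{Introduction}

The edges of a Gaussian graphical model correspond to nonzero partial correlations, so the graph can be selected by multiple testing \cite{DP04}, \cite{DP07}. Koldanov, Koldanov and Pardalos \cite{KKP} showed that the sample partial correlation test is the optimal unbiased test for one edge. Optimality among unbiased procedures under additive loss was obtained in \cite{KKKP}. To control the familywise error rate (FWER), the tests are combined in \cite{KKP} by the Bonferroni rule. The FWER is then simulated for a diagonal covariance matrix, which is expected there, without proof, to be the worst case.

If this expectation is right, the best common critical value is a quantile of one known distribution. The difficulty is that the joint law of the statistics for the true hypotheses depends on the unknown covariance matrix. In the terminology of Westfall and Young, subset pivotality fails. Testing of correlations is the standard example of this failure \cite{WY}, \cite{RW}. For a fixed number of variables $N$ and sample size $n\to\infty$, the difficulty disappears by asymptotic normality and \v{S}id\'ak's inequality \cite{Sidak}, \cite{DP04}, \cite{ABG}. Normal approximations in growing dimension are given in \cite{KRW}, and the largest ordinary correlation of independent variables is studied in \cite{CJ}. These results do not identify the worst case in a finite sample.

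We prove three statements.
\begin{itemize}
\item For partial correlations, diagonal matrices are exactly least favourable at every level $\alpha\le1/4$, provided that $n-N\ge C_0\log(N/\alpha)$, where $C_0$ is an absolute constant (Theorem \ref{exact}). No sparsity or eigenvalue condition is imposed.
\item For all $n>N$ and all critical values, they are least favourable up to an error $\varepsilon_N\to0$ which depends only on $N$ (Theorem \ref{uniform}).
\item For ordinary correlations, and for rank tests under a Gaussian copula, independence is exactly least favourable for all $n\ge3$, all $N$ and all $\alpha\le1/4$ (Theorem \ref{marginal}).
\end{itemize}
The exact results come from a balance of two effects. Let $p$ be the size of an individual test. The dependence created by one edge can raise the FWER by at most about $N^2p^2$. The same edge removes one true hypothesis, which lowers the FWER by about $p$. At conventional levels the second effect is the larger one.

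Section \ref{notation} states the problem. Section \ref{comparison} gives a general comparison inequality and applies it to ordinary and rank correlations. Section \ref{joint} describes the joint distribution of the partial correlation tests. The exact theorem is proved in Section \ref{main} and the uniform theorem in Section \ref{all}. The resulting multiple testing procedure is compared with the Bonferroni procedure in Section \ref{procedures}. Section \ref{conclusion} lists what remains open.

\section{Notation and problem statement}\label{notation}

We observe $n>N\ge2$ independent copies of a Gaussian vector $X=(X_1,\dots,X_N)$ with unknown mean and nonsingular covariance matrix $\Lambda$. Put
$$
m=n-N,\qquad M=N(N-1)/2,\qquad \ell=\log N .
$$
The concentration graph has an edge $ij$ when $(\Lambda^{-1})_{ij}\ne0$. Let $q(\Lambda)$ be its number of edges. The other pairs are called null pairs.

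Let $S$ be the sample covariance matrix, normalized so that $nS$ is Wishart with $n-1$ degrees of freedom, and let $K=(nS)^{-1}$. For a positive definite $2\times2$ matrix $B$ write $\cor B=B_{12}/\sqrt{B_{11}B_{22}}$. The sample partial correlation is $r^{ij}=-\cor K_{[ij]}$, where $K_{[ij]}$ is the principal block with indices $i,j$. For a null pair, $(r^{ij})^2$ has the distribution $Be(1/2,m/2)$ \cite{And}. Thus $\artanh r^{ij}$ has density $f_m(x)=(\cosh x)^{-m}/B(1/2,m/2)$, and comparison with $Be(1,m/2)$ gives
\begin{equation}\label{tail}
p(c):=P(|r^{ij}|>c)\le(1-c^2)^{m/2}.
\end{equation}

The procedure $\delta(c)$ includes the edge $ij$ when $|r^{ij}|>c$. Its FWER is
$$
F(\Lambda,c)=P_\Lambda(|r^{ij}|>c\mbox{ for some null pair }ij).
$$
All diagonal matrices give the same value $F_0(c)$, which is continuous and strictly decreasing on $[0,1]$. Define $c_\alpha$ by $F_0(c_\alpha)=\alpha$. The problem is to decide whether $F(\Lambda,c_\alpha)\le\alpha$ for all $\Lambda$. Below, $C$ denotes positive constants which may change from line to line.

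\section{Comparison with independent variables}\label{comparison}

A graph is a \emph{dependency graph} for a family of random elements if any two disjoint subfamilies with no edge between them are independent. We will replace variables by independent copies one at a time, as in Lindeberg's method. For any events $A,B_0,B_1$,
$$
P(A\cup B_0\cup B_1)=P(B_0\cup B_1)+P(A\setminus B_0)-P((A\cap B_1)\setminus B_0).
$$
Hence, if $P(A'\setminus B_0)=P(A\setminus B_0)$, then
\begin{equation}\label{swap}
-P(A\cap B_1)\le P(A\cup B_0\cup B_1)-P(A'\cup B_0\cup B_1)\le P(A'\cap B_1).
\end{equation}
The first consequence is an elementary relative of the Chen--Stein and Suen inequalities \cite{AGG}, \cite{Suen}.

\begin{lemma}\label{events}
Let $E_1,\dots,E_k$ be events of probability $p$. Then, with sums over the edges of a dependency graph,
$$
-\sum_{e\sim f}P(E_e\cap E_f)\le P\Big(\bigcup_eE_e\Big)-\big(1-(1-p)^k\big)\le\sum_{e\sim f}p^2 .
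$$
\end{lemma}

\begin{proof}
Replace the events in turn by independent events of probability $p$. At each step apply (\ref{swap}), where $B_1$ is the union of the neighbours not yet replaced and $B_0$ is the union of all the other current events. Every edge is counted once.
\end{proof}

Lemma \ref{events} alone cannot give an exact comparison, because its error for tests of pairs does not vanish for independent variables. We need a bound proportional to the number of edges.

Let $\xi$ be a random element. Suppose that, given $\xi$, the random elements $Z_1,\dots,Z_N$ have a common law $\mu_\xi$ and a fixed dependency graph $G$ with $q$ edges. Let $U_1,U_2,\dots$ be conditionally independent with law $\mu_\xi$, and conditionally independent of the $Z_i$. A \emph{hybrid} is obtained by replacing some of the $Z_i$ by $U_i$ and deleting their edges from $G$.

Fix a symmetric rejection region $\mathcal R$. In any hybrid, let $E_{ij}$ be the event that the pair of elements with indices $i,j$ belongs to $\mathcal R$. Let $\mathcal N$ be the set of pairs not adjacent in $G$. Define $F=P(\bigcup_{e\in\mathcal N}E_e)$ for the family $Z$, and let $F_0$ be the probability of the union of all $M$ events for the family $U$. Put
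$$
p_\xi=(\mu_\xi\otimes\mu_\xi)(\mathcal R),\qquad p=Ep_\xi,\qquad P_0=Ep_\xi^2 .
$$
Let $P_*\ge P_0$ be an upper bound for $P(E_{ij}\cap E_{kl})$ in all hybrids in which $i$ is replaced, $i\notin\{j,k,l\}$, and $k,l$ are distinct and not adjacent. The case $j\in\{k,l\}$ is included.

\begin{proposition}\label{general}
Let $\Delta=\min\{3MP_*,\ 3MP_0+5N^{5/3}P_*\}$. Then
$$
F\le F_0-q(p-\Delta),\qquad F_0\ge M(p-\Delta/6).
$$
\end{proposition}

\begin{proof}
\emph{The gain.} For the family $U$ and any pair $e$,
$$
\sum_{f\ne e}P(E_e\cap E_f)\le\Delta_0:=\min\{MP_*,\ MP_0+2NP_*\}\le\Delta/3 .
$$
The second claim follows by inclusion--exclusion. Let $F_{\mathcal N}=P(\bigcup_{e\in\mathcal N}E_e)$ for the family $U$. For each edge $e$ of $G$, the event $E_e$ occurs alone with probability at least $p-\Delta_0$. Therefore
\begin{equation}\label{gain}
F_0\ge F_{\mathcal N}+q(p-\Delta_0).
\end{equation}

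\emph{Replacement of variables.} Pass from $Z$ to $U$, keeping $\mathcal N$ fixed and always replacing a vertex $i$ of largest current degree $d$. Let $\Gamma$ be the set of its current neighbours. Among the events $E_e$, $e\in\mathcal N$, let $A$ be the union of those with $i\in e$. Let $B_1$ be the union of those with $i\notin e$ and $e\cap\Gamma\ne\emptyset$, and let $B_0$ be the union of the rest. Neither $A$ nor $B_0$ involves $\Gamma$, so the replacement preserves $P(A\setminus B_0)$. By (\ref{swap}), the probability of the union decreases by at most
$$
\sum_{k\in\Gamma}\ \sum_{l:\,kl\in\mathcal N}\ \sum_{j:\,ij\in\mathcal N}P(E_{ij}\cap E_{kl}),
$$
computed after the replacement.

This sum has at most $d(N-2)^2\le2dM$ terms, each at most $P_*$. A term equals $P_0$ unless $j=l$, or $j$ is adjacent to $k$, or $j$ is adjacent to $l$. These three cases contain at most $dN$, $N\min(d^2,2q)$ and $2qd$ terms. Each of these numbers is at most $dN\sqrt{2q}$. The degrees $d$ of the successive steps add up to $q$. Hence
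\begin{equation}\label{sparse}
F-F_{\mathcal N}\le2qMP_*,\qquad F-F_{\mathcal N}\le2qMP_0+3\sqrt2\,Nq^{3/2}P_* .
\end{equation}

\emph{Replacement of events.} Join two pairs of $\mathcal N$ if they share a vertex or if an edge of $G$ connects them. Given $\xi$, this is a dependency graph for the events $E_e$ of the family $Z$. It has at most $N^3/2+2qM$ edges. For the family $U$ only pairs sharing a vertex need to be joined. Apply Lemma \ref{events} conditionally to both families and average over $\xi$:
\begin{equation}\label{dense}
F-F_{\mathcal N}\le2qMP_0+N^3P_* .
\end{equation}
Finally,
$$
\min\{N^3,3\sqrt2Nq^{3/2}\}\le(N^3)^{1/3}(3\sqrt2Nq^{3/2})^{2/3}\le3qN^{5/3}.
$$
The first claim now follows from (\ref{gain})--(\ref{dense}).
\end{proof}

This already settles the problem for tests of marginal independence. By a rank test we mean a nonrandomized test which depends on two rank vectors, is symmetric in them, and is invariant under reordering of the observations. The tests of Kendall, Spearman and Hoeffding are examples.

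\begin{theorem}\label{marginal}
Take $n\ge3$ independent copies of $X$ and apply the same test of independence to all $M$ pairs of coordinates. Assume one of the following:
\begin{enumerate}
\item[(a)] $X$ is Gaussian, and the test rejects when the absolute sample correlation exceeds a constant;
\item[(b)] the test is a rank test, $X$ has continuous marginals, and the graph of dependent pairs is a dependency graph for $X$ (as it is for every Gaussian copula).
\end{enumerate}
If the FWER for independent coordinates is $F_0\le1/4$, then the FWER for $X$ is at most $F_0$.
\end{theorem}

\begin{proof}
Let $Z_i$ be the centred and normalized vector of observations of $X_i$ in case (a), and the vector of their ranks in case (b). Its law $\mu$ is uniform on a sphere or on the permutations. No mixing variable $\xi$ is needed. By invariance, $\mu\{u:(u,z)\in\mathcal R\}=p$ for every $z$. So we can take $P_0=P_*=p^2$, and $\Delta\le3Mp^2$.

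For independent coordinates the events $E_e$ are pairwise independent. The second moment inequality gives $F_0\ge Mp/(1+Mp)$. Thus $Mp\le1/3$ and $\Delta\le p$. Apply Proposition \ref{general}.
\end{proof}

\section{Joint distribution of the individual tests}\label{joint}

Sample partial correlations of disjoint pairs are dependent even for diagonal $\Lambda$. A dependency graph appears only after conditioning on a latent spectrum.

Let $W_L$ be a standard $L\times L$ Wishart matrix with $L+m-1$ degrees of freedom and eigenvalues $\lambda_1<\dots<\lambda_L$. Put $\xi_k^{(L)}=L\lambda_k/m^2$. These points have density proportional to
\begin{equation}\label{laguerre}
\prod_{k<l}|\xi_k-\xi_l|\ \prod_k\xi_k^{(m-2)/2}e^{-m^2\xi_k/(2L)} .
\end{equation}
We use two results of Ram\'{\i}rez and Rider \cite[Theorems 1 and 3, with $\beta=1$ and $a=m-1$]{RR}. As $L\to\infty$, any fixed number of the smallest points converge jointly in law to the first points of a sequence $\xi=(0<\xi_1<\xi_2<\cdots)$. As $m\to\infty$,
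\begin{equation}\label{edge}
\zeta_m:=m^{2/3}(1/4-\xi_1)\ \Rightarrow\ \zeta,
\end{equation}
where $\zeta$ is a multiple of a Tracy--Widom variable and has a continuous law.

The next representation is the real analogue of the ergodic decomposition obtained for complex matrices in \cite{Ass}.

\begin{lemma}\label{mixture}
The numbers $a_k=1/(m\xi_k)$ are almost surely summable. Given $\xi$, let $V_1,\dots,V_N$ be centred jointly Gaussian sequences in $l^2$ with
$$
\operatorname{Cov}(V_{ik},V_{jl})=\Omega_{ij}a_k\delta_{kl},
$$
where $\Omega$ is $\Lambda^{-1}$ rescaled to unit diagonal. Then the array $(r^{ij})_{i<j}$ has the same law as $(-\cos(V_i,V_j))_{i<j}$.
\end{lemma}

\begin{proof}
Add $j\ge2$ observations to $W_L$. By interlacing, $\sum_{k>j}1/\lambda_k$ is at most the trace of the inverse of the new matrix, which has mean $L/(m+j-2)$. So the numbers $a_k^{(L)}=1/(m\xi^{(L)}_k)$ satisfy
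$$
E\sum_{k>j}a_k^{(L)}\le m/(m+j-2).
$$
Consequently $a^{(L)}\Rightarrow a$ in $l^1$.

We have $m(W_L^{-1})_{ij}=\sum_ka_k^{(L)}(\sqrt LO_{ik})(\sqrt LO_{jk})$ with an independent Haar orthogonal matrix $O$. Finitely many entries $\sqrt LO_{ik}$ converge to independent standard normal variables, and the same bound controls the tail of the sum. The leading $N\times N$ block of $W_L^{-1}$ has the law of $W_N^{-1}$ for every $L\ge N$. Hence $mW_N^{-1}$ has the law of the Gram matrix of conditionally independent vectors $U_i\sim N(0,\operatorname{diag}(a_k))$. Since $K$ has the law of $\Lambda^{-1/2}W_N^{-1}\Lambda^{-1/2}$, the lemma follows by a linear change and rescaling.
\end{proof}

Given $\xi$, the concentration graph is a dependency graph for the $V_i$. Every hybrid is again a family of this form, in which the replaced variables are isolated. So Proposition \ref{general} applies, and we need the probability that two tests reject together. Take for $P_*$ its smallest admissible value. Put $P_2=P(|r^{12}|>c,|r^{13}|>c)$ for diagonal $\Lambda$.

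\begin{lemma}\label{two}
(a) For each $\varepsilon\in(0,1)$ there is $c(\varepsilon)>0$ such that, if $c\le c(\varepsilon)$ and $p=p(c)\le1/3$, then
$$
P_0\le(1+\varepsilon)p^2,\qquad P_*\le(1+\varepsilon)p^{2-\varepsilon}.
$$
(b) If $c\le1/2$, then $P_2\le2(1-c^2)^{1.59\,m/2}$.
\end{lemma}

\begin{proof}
Let $T_m(x)=2\int_x^\infty f_m$ for $x\ge0$, and let $t=\artanh c$. On $[x,x+m^{-1/2}]$ we have $-(\log f_m)'\le mx+\sqrt m$. Integration over this interval gives
\begin{equation}\label{hazard}
2f_m(x)/T_m(x)\le2(mx+\sqrt m).
\end{equation}
In part (a), $\log3\le-\log p\le mt^2+2t\sqrt m$, so $t\sqrt m\ge0.44$. The right side of (\ref{hazard}) is then at most $\eta m$ on $[0,t]$, where $\eta=7t$. In particular $p\ge e^{-7mt^2}$.

The number $\exp(2\artanh|\cor B|)$ is the maximum over real $a$ of the ratio of the values of the quadratic form $B$ at $(a,1)$ and $(a,-1)$. Hence $B'\preceq B''\preceq(1+x)B'$ implies
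$$
\artanh|\cor B''|\le\artanh|\cor B'|+\tfrac12\log(1+x).
$$
Suppose that $\artanh\cor B'$ has density $f_{m+d}$ with $d\ge0$. Since $T_{m+d}\le T_m$, for fixed $x\ge0$ we get
\begin{equation}\label{perturb}
P\big(\artanh|\cor B'|+\tfrac12\log(1+x)>t\big)\le p(1+x)^{\eta m/2}.
\end{equation}

We also use the usual regression decomposition \cite{And}. Let $d$ of the variables be independent, of unit variance, and independent of the rest. Let $B$ be their block of $K$, and let $K'$ be the inverse of the Wishart matrix of the remaining variables. Then the other blocks of $K$ are $-\beta B$ and $K'+\beta B\beta^T$. Given $K'$, the $d$ columns of $\beta$ are independent $N(0,K')$. The matrix $B$ is independent of $(K',\beta)$, and each of its diagonal entries has the law of $1/\chi^2_m$. For a null pair $kl$, $\artanh\cor K'_{[kl]}$ has density $f_{m+d}$.

\emph{Bound for $P_0$.} We have $P_0=P(|r^{12}|>c,|r^{34}|>c)$ in a model with four independent variables and the same $m$. Take $d=2$. Then $K'\preceq K_{[34]}\preceq(1+\chi_4^2\tr B)K'$, where $\chi_4^2$, $B$ and $K'$ are independent. Also $P(\tr B>50/m)\le2P(\chi_m^2<m/25)\le2e^{-m}$. By (\ref{perturb}),
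$$
P_0\le p^2Ee^{25\eta\chi_4^2}+2e^{-m}\le p^2\big[(1-50\eta)^{-2}+2e^{-m(1-14t^2)}\big].
$$
Since $m\ge0.19/t^2$, the bracket tends to $1$ as $t\to0$.

\emph{Bound for $P_*$.} Take $d=1$ for the isolated variable $i$, so that $B=1/\chi_m^2$. Put
$$
Z=\beta_j/\sqrt{K'_{jj}},\qquad z=(K'_{[kl]})^{-1/2}(\beta_k,\beta_l)^T .
$$
Then $(r^{ij})^2=Z^2/(Z^2+\chi_m^2)$. Given $K'$, the variables $Z$ and $z$ are projections of one standard normal vector on a line and on a plane. Both lie in a three-dimensional space, after adding coordinates if necessary. So $|z|^2\le Z^2+\chi_2^2$, where $Z,\chi_2^2,\chi_m^2,K'$ are independent. Consequently
$$
K'_{[kl]}\preceq K_{[kl]}\preceq(1+x)K'_{[kl]},\qquad x=(Z^2+\chi_2^2)/\chi_m^2 .
$$
The variable $1/(1+x)$ has law $Be(m/2,3/2)$. Comparison with $Be(m/2,2)$ gives $E(1+x)^{bm/2}\le(1-b)^{-2}$ for $0\le b<1$. By (\ref{perturb}) and H\"older's inequality,
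$$
P(E_{ij}\cap E_{kl})\le p\,E\big[1_{E_{ij}}(1+x)^{\eta m/2}\big]\le p^{2-\varepsilon}(1-\eta/\varepsilon)^{-2\varepsilon}.
$$
For small $t$ this proves (a).

\emph{Part (b).} Take $d=1$, $i=1$ and $kl=23$. Put $v=c^2$, $y=v/(1-v)$ and $\rho=\cor K'_{[23]}$. If both tests reject, then $|z|^2/\chi_m^2>2y/(1+|\rho|)$. Given $\rho$, this has probability $(1+2y/(1+|\rho|))^{-m/2}$. By convexity,
$$
\log\Big(1+\frac{2y}{1+|\rho|}\Big)\ge\log\frac{1+v}{1-v}-\frac{2v}{1+v}|\rho| .
$$
The variable $\rho$ is distributed as a coordinate of a uniform unit vector in $R^{m+2}$, so $Ee^{b|\rho|}\le2e^{b^2/(2m)}$. Therefore
$$
P_2\le2\exp\Big\{-\frac m2\Big[2u+\log(1-v^2)-\frac{v^2}{(1+v)^2}\Big]\Big\},\qquad u=-\log(1-v).
$$
For $v\le1/4$ we have $-\log(1-v^2)\le vu\le0.25u$ and $v^2/(1+v)^2\le0.16u$. This proves (b).
\end{proof}

\section{Least favourable covariance matrix}\label{main}

\begin{theorem}\label{exact}
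There are absolute constants $c_0,C_0>0$ with the following properties.
\begin{enumerate}
\item[(a)] If $c\le c_0$ and $Mp(c)\le0.3$, then for every $\Lambda$
$$
F(\Lambda,c)\le F_0(c)-q(\Lambda)\,p(c)/20 .
$$
\item[(b)] If $0<\alpha\le1/4$ and $n-N\ge C_0\log(N/\alpha)$, then $F(\Lambda,c_\alpha)\le\alpha$ for every $\Lambda$, with equality if and only if $\Lambda$ is diagonal.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By Proposition \ref{general} it is enough to show that $\Delta\le0.95p$. Let $\varepsilon\le0.01$ and $c\le c(\varepsilon)$. Since $p\le1.2/N^2$, Lemma \ref{two} and the second expression in $\Delta$ give
$$
\Delta/p\le0.909+7N^{-0.31}.
$$
This is at most $0.95$ when $N\ge N_0$, where $N_0$ is an absolute constant. For $N<N_0$ the first expression gives
$$
\Delta/p\le3(1+\varepsilon)(0.3)^{1-\varepsilon}N_0^{2\varepsilon},
$$
which tends to $0.9$ as $\varepsilon\to0$. Fix $\varepsilon$ for which it is at most $0.95$, and put $c_0=c(\varepsilon)$.

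(b) Let $C_0=4/c_0^2$. By (\ref{tail}), $Mp(c_0)\le\alpha$, so $c_\alpha\le c_0$. Define $c'$ by $Mp(c')=1.2\alpha$. Then $c'$ satisfies the conditions of (a), and Proposition \ref{general} gives $F_0(c')\ge\frac56Mp(c')=\alpha$. Hence $c_\alpha\ge c'$ and
\begin{equation}\label{size}
Mp(c_\alpha)\le1.2\alpha\le0.3 .
\end{equation}
Apply (a) with $c=c_\alpha$.
\end{proof}

\section{Arbitrary sample size and level}\label{all}

Without the conditions of Theorem \ref{exact} the quantity $\Delta$ can exceed $p$, and a different argument is needed.

\begin{theorem}\label{uniform}
As $N\to\infty$,
$$
\varepsilon_N:=\sup_{n>N}\ \sup_{0<c<1}\ \sup_\Lambda\ \big(F(\Lambda,c)-F_0(c)\big)\longrightarrow0 .
$$
\end{theorem}

For small $m$ we show that $\xi$ alone essentially decides whether an error occurs (Lemmas \ref{spectrum} and \ref{threshold}). For large $m$ we prove an approximate \v{S}id\'ak inequality given $\xi$ (Lemmas \ref{halfspaces} and \ref{sidak}). The spectral estimates use the loop equation method \cite{Joh}. The behaviour of the saddle point at the edge is analogous to that in \cite{BL}. Standard facts on Gaussian quadratic forms and hypercontractivity can be found in \cite{Jan}.

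Define
$$
g(z)=\frac1m\sum_k\frac1{\xi_k-z},\quad D(z)=-\sum_k\log\Big(1-\frac z{\xi_k}\Big),\quad \nu(u)=\sum_k\frac u{\xi_k+u},
$$
so that $D'=mg$ and $\nu(u)=mu\,g(-u)$. With $w=\sqrt{1-4z}$, their deterministic approximations are $g_0$, $m\Phi$ and $\nu_0$, where
$$
g_0(z)=\frac2{1+w},\quad\Phi(z)=1-w+\log\frac{1+w}2,\quad\nu_0(u)=\frac m2\big(\sqrt{1+4u}-1\big).
$$

\begin{lemma}\label{spectrum}
(a) Uniformly in $m\ge1$ and in $u$ bounded away from zero, both $\nu(u)-\nu_0(u)$ and $\sup_{0\le v\le u}|D(-v)-m\Phi(-v)|$ are $O_P(u^{1/4})$.

(b) If $m\to\infty$, then $g\to g_0$ in probability, locally uniformly in $\mathbb C\setminus[1/4,\infty)$.

(c) If $m\to\infty$ and $z=\xi_1-\varepsilon m^{-2/3}$ with fixed $\varepsilon>0$, then
$$
D(z)=m\Phi(1/4)+2m(z-1/4)+o_P(m^{1/3}).
$$

(d) For fixed $m$ the law of $\xi_1$ has no atoms.
\end{lemma}

\begin{proof}
For $m\ge8$ and $z\notin[0,\infty)$ we have
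\begin{equation}\label{loop}
E|g-Eg|^2\le\frac2{m^2(m-2)}E\sum_k\frac{\xi_k^2}{|\xi_k-z|^4},\qquad E[g-1-zg^2]=\frac{E[2g+zg']}m .
\end{equation}
At finite $L$, the Hessian of minus the logarithm of (\ref{laguerre}) on the ordered cone dominates $\operatorname{diag}((m-2)/(2\xi_k^2))$. The first relation is then the Brascamp--Lieb variance inequality \cite{BrL}. Integration by parts against the vector field $\xi_k/(\xi_k-z)$ gives the second, with an extra term $(m/L)zEg$. All terms are continuous in $a^{(L)}\in l^1$ and bounded by $C_{z,m}(1+g(0))^2$. Moreover $g(0)=m\tr W_L^{-1}/L$ has third moment at most $E(m/\chi_m^2)^3$. So we may let $L\to\infty$.

(a) Let $m\ge8$ and $\bar\nu=E\nu(u)$. By (\ref{loop}), $\Var\nu\le2\bar\nu/(m-2)$ and
$$
\bar\nu^2+m\bar\nu-m^2u=2\bar\nu-E\sum_k\frac{u^2}{(\xi_k+u)^2}-\Var\nu\in[0,2\bar\nu].
$$
Since $\nu_0^2+m\nu_0=m^2u$, we get $0\le\bar\nu-\nu_0\le2\bar\nu/(\bar\nu+m)\le\sqrt{\bar\nu/m}$ and $\bar\nu\le2\nu_0\le2m\sqrt u$. Thus $E|\nu-\nu_0|\le Cu^{1/4}$ for all $u>0$. Now use $D(-u)=-\int_0^u\nu(v)\,dv/v$.

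If $m<8$, add seven observations to $W_L$. By interlacing, this changes $\sum_ky/(L\lambda_k+y)$ by at most $7$ for every $y>0$. So the same bound for $E|\nu-\nu_0|$ holds when $u\ge u_0>0$. It remains to integrate from $u_0$ and note that $D(-u_0)=O_P(1)$.

(b) Part (a) gives convergence on the negative axis. By (\ref{edge}), on any compact subset of the domain $|g|\le Cg(0)$ with probability tending to one. Since $g(0)=O_P(1)$, Vitali's theorem applies.

(c) Let $z=x+iy$ with $1/8\le|z|\le2$ and $0<y\le1$, and put $\bar g=Eg(z)$. We have $|g'|\le\Im g/y$, and (\ref{loop}) gives $E|g-\bar g|^2\le Cm^{-2}y^{-3}\Im\bar g$. Write
$$
\bar g-1-z\bar g^2=-z(\bar g-g_0)(\bar g-g_1),\qquad g_1=2/(1-w).
$$
Here $|g_1|\le C$ and $\Im g_1\le-y/C$, so $|\bar g-g_1|\ge\Im\bar g+y/C$. Dividing in the second relation of (\ref{loop}), we obtain
\begin{equation}\label{local}
|\bar g-g_0|\le C\big(m^{-2}y^{-3}+m^{-1}y^{-1}\big).
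\end{equation}
It follows that $E|g-g_0|\le Cm^{-1}y^{-3/2}$ for $y\ge m^{-2/3}$.

Fix $x=1/4+um^{-2/3}$ and $y=\omega m^{-2/3}$ with $\omega\ge1$. Integrate $m(g-g_0)$ along the polygonal path through $-1$, $-1+i$, $x+i$, $x+iy$. Use (a) at the starting point and (b) on the first piece of length $y$. Since $\Phi(z)=\Phi(1/4)+2(z-1/4)+O(|z-1/4|^{3/2})$, the result is
$$
\Re D(x+iy)=m\Phi(1/4)+2um^{1/3}+O_P(m^{1/3}\omega^{-1/2})+o_P(m^{1/3}),
$$
where the $O_P$ term is uniform in $\omega$. On the event $\xi_1\ge x+\varepsilon m^{-2/3}/2$,
$$
0\le D(x)-\Re D(x+iy)=\frac12\sum_k\log\Big(1+\frac{y^2}{(\xi_k-x)^2}\Big)
$$
$$
\le\big(1+\log(1+4\omega^2/\varepsilon^2)\big)\,my\Im g(x+iy).
$$
By (\ref{local}), $my\Im\bar g\le Cm^{1/3}\omega^{-2}+O(1)$. Let $m\to\infty$ and then $\omega\to\infty$. This proves the formula at $x$ on that event. The random point is handled by a fine finite grid of values of $u$, because $D$ is increasing and $\zeta_m$ is tight.

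(d) A shift of all variables in (\ref{laguerre}) gives, for $x,b>0$ and each $L$,
$$
P(\xi^{(L)}_1>x+b)\ge e^{-m^2b/2}E\Big[1\{\xi_1^{(L)}>x\}\exp\Big(-\frac b2\sum_k1/\xi_k^{(L)}\Big)\Big].
$$
The sums are tight. So intervals of length $b$ have uniformly small probability as $b\to0$.
\end{proof}

For a critical value $c$ put
$$
R=\frac{1+c}{1-c},\qquad h(z)=\frac{D(z)+D(-Rz)}2,\quad 0\le z<\xi_1 .
$$
The function $h$ is strictly convex, $h'(0)<0$, and $h\to\infty$ at $\xi_1$. Let $z_*$ be its minimizer, and put
$$
H=h(z_*),\quad v_k^+=\frac{\xi_k}{\xi_k-z_*},\quad v_k^-=\frac{\xi_k}{\xi_k+Rz_*},\quad d_2=\sum_k(1-v_k^-)^2 .
$$
The equation $h'(z_*)=0$ says that $\sum(v_k^+-1)=\sum(1-v_k^-)=:d$.

\begin{lemma}\label{threshold}
Let $N\to\infty$, $m\sqrt R\asymp\ell$ and $1/z_*=O_P(1)$. Then
$$
P(H+2\ell\ge7\log\ell)-o(1)\le F_0(c)\le\sup_\Lambda F(\Lambda,c)\le P(H+2\ell>-7\log\ell)+o(1).
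$$
\end{lemma}

\begin{proof}
The sums $d$ and $d_2$ are increasing functions of $u=Rz_*$, with $d=\nu(u)$ and $d_2\ge\nu(u)-\nu(2u)/2$. For $u$ bounded away from zero, $\nu_0(u)-\nu_0(2u)/2\asymp m\sqrt u$. By Lemma \ref{spectrum}(a), with probability tending to one, $\ell^{0.9}\le d_2\le d\le\ell^{1.1}$. Fix such a $\xi$. All probabilities in this proof are conditional on it.

\emph{Upper bound.} Let $B$ be the Gram matrix of $U_1,U_2$, with eigenvalues $b_1\ge b_2$. The angle $\varphi$ of its leading eigenvector is uniform and independent of the eigenvalues. If $|\cor B|>c$, then $b_1>Rb_2$. If also $\tan^2\varphi\le1/(Rd)$, then $B_{11}\ge R'B_{22}$ with $R'=R/(1+1/d)$. The condition on $\varphi$ has probability at least $1/(2\sqrt{Rd})$. Since $Ee^{mz|U_1|^2/2}=e^{D(z)/2}$, the Chernoff bound gives
$$
p_\xi\le2\sqrt{Rd}\,e^{(D(z_*)+D(-R'z_*))/2}\le2\sqrt{Rd}\,e^{H+1/2}.
$$
So $Mp_\xi=o(1)$ when $H+2\ell\le-7\log\ell$, and the union bound applies to every $\Lambda$.

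\emph{Lower bound.} Put $x=(U_1+U_2)/\sqrt2$, $y=(U_1-U_2)/\sqrt2$ and
$$
Y=mz_*(|x|^2-R|y|^2)/2 .
$$
If $Y>0$, then $\cos(U_1,U_2)>c$. Define $Q$ by $dQ/dP=e^{Y-H}$. Under $Q$ the standardized coordinates $\tilde x_k=x_k/\sqrt{a_k}$ and $\tilde y_k=y_k/\sqrt{a_k}$ are independent centred normal variables with variances $v_k^+$ and $v_k^-$. So $Y$ is a centred Gaussian quadratic form with variance in $[d_2/2,d^2]$.

Its fourth moment is at most $15(\Var Y)^2$. Hence $Q(Y\le0)$ and $Q(Y\ge1)$ are bounded below. The Gaussian Poincar\'e inequality for $\min(1,\max(0,Y))$, in standard normal coordinates under $Q$, gives
$$
1/C\le E_Q\big[|\nabla Y|^21\{0<Y<1\}\big]\le Cd^2\,Q(0<Y<1)^{1/2}.
$$
Thus $Q(0<Y<1)\ge\ell^{-4.4}/C$.

Let $\psi$ be the density of $U_1$ under $Q$ with respect to $P$, and put
$$
I_1=Y-H-\log\psi(U_1)-\log\psi(U_2),\qquad I_2=\log\psi(U_1)-\log\psi(U_2).
$$
Under $Q$ the $k$th coordinates of $U_1,U_2$ have correlation $\rho_k\ge(1-v_k^-)/2$. The formula for the Hellinger affinity of Gaussian laws gives
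$$
E_Qe^{-I_1/2}=\prod_k\frac{(1-\rho_k^2)^{1/4}}{(1-\rho_k^2/4)^{1/2}}\le\prod_ke^{-\rho_k^2/8}\le e^{-d_2/32}.
$$
With $v_k=(v_k^++v_k^-)/2\ge1/2$ we have $I_2=\sum(1-1/v_k)\tilde x_k\tilde y_k$. This centred quadratic form has variance at most $2\sum|v_k-1|\le2d$. Consequently $I_1>d_2/32$ and $|I_2|\le d_2/64$ outside a set of $Q$-probability at most $C\exp(-\ell^{0.35}/C)$.

Define $\log\Theta=(1-H)/2-d_2/128$ and the symmetric event
$$
A=\{0<Y<1,\ \psi(U_1)\le\Theta,\ \psi(U_2)\le\Theta\}.
$$
The preceding bounds give $Q(A)\ge\ell^{-5}$ for large $N$. Therefore $P(A)\ge e^H\ell^{-6}$. Also $P(A\mid U_1)\le e^H\Theta$, because $1_A\le e^Y$. By Chebyshev's inequality, the probability that $A$ occurs for none of the $M$ pairs of $U_1,\dots,U_N$ is at most
$$
\frac{1+2Ne^H\Theta}{MP(A)}\le\frac C\ell+C\ell^6e^{-d_2/128}=o(1)
$$
when $H+2\ell\ge7\log\ell$.
\end{proof}

The next lemma is proved by the usual normal comparison method \cite{Pla}. It allows correlations of either sign.

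\begin{lemma}\label{halfspaces}
Let $Y_1,\dots,Y_k$ be jointly Gaussian standard variables, let $u_e\ge u\ge2$, and let $\lambda=\sum P(Y_e>u_e)$. Then
$$
P(Y_e\le u_e\mbox{ for all }e)\ge e^{-\lambda}-2\lambda^2/u-\lambda e^{-u/4}.
$$
\end{lemma}

\begin{proof}
For $\theta\le1/2$ put $Y_e^\theta=\sqrt{1-\theta}\,Y_e+\sqrt\theta\,Y_e'$, with independent standard normal $Y_e'$. Let $\Pi(\theta)=P(Y^\theta_e\le u_e\mbox{ for all }e)$. The derivative of such a probability in one correlation lies between $0$ and the bivariate normal density $\phi_2$ at the two thresholds. For $\rho<0$ and $a,b\ge1$,
$$
\phi_2(a,b;\rho)\le\phi(a)\phi(b+|\rho|a)\le\phi(a)\phi(b)e^{-|\rho|ab}.
$$
Use $|\rho|e^{-|\rho|ab}\le e^{-1}/(ab)$ and $\phi(a)/a\le2P(Y_1>a)$, and sum over the negatively correlated pairs. This gives $\Pi'(\theta)\le2\lambda^2$.

Let $\pi_e=P(Y_e^\theta>u_e\mid Y)$. Conditional independence and Jensen's inequality give
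$$
\Pi(\theta)=E\prod(1-\pi_e)\ge e^{-\lambda}-\sum E\pi_e^2 .
$$
Here $E\pi_e^2$ is the probability that two standard normal variables with correlation $1-\theta$ both exceed $u_e$. By considering their sum, it is at most $P(Y_e>u_e)e^{-\theta u^2/4}$. Take $\theta=1/u$.
\end{proof}

\begin{lemma}\label{sidak}
If $N\to\infty$ and $m\ge3\ell$, then, uniformly in $c$ and $\Lambda$,
$$
F(\Lambda,c)\le1-E\exp(-Mp_\xi)+o(1).
$$
\end{lemma}

\begin{proof}
By (\ref{tail}) we may assume $c\le\sqrt{6\ell/m}$. Lemma \ref{spectrum}(b) gives $g(0)\to1$ and $g'(0)\to1$. Also $g(0)=E(|U_1|^2\mid\xi)$, where $|U_1|^2$ has the law of $m/\chi_m^2$. Hence, with probability as close to one as we wish,
$$
\xi_1\ge1/5,\qquad \xi_{k_0}\le8\ \mbox{ for }k_0=\lceil m/100\rceil,\qquad |g(0)-1|\le C/\sqrt m .
$$
The middle inequality follows from the first and from $\sum_{\xi_k\le8}\xi_k^{-2}\ge m(g'(0)-g(0)/8)$. Fix such a $\xi$ and work conditionally on it. It is enough to bound the FWER by $1-e^{-\lambda}+o(1)$ when $\lambda=Mp_\xi\le\lambda_0$, for each fixed $\lambda_0$.

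Call a pair of vectors \emph{regular} if its Gram matrix has trace at most $C_1$ and the Gram matrix of its first $k_0$ coordinates dominates $I/C_1$. For a large constant $C_1$, a null pair is regular with probability at least $1-e^{-m}$. Indeed, its Gram matrix $B$ satisfies $Ee^{m\tr B/20}=e^{D(1/10)}\le e^m$. The truncated Gram matrix dominates $W/(8m)$, where $W$ is a standard $2\times2$ Wishart matrix with $k_0$ degrees of freedom. The diagonal entries of $W^{-1}$ have the law of $1/\chi^2_{k_0-1}$, and $P(\chi_k^2<bk)\le(eb)^{k/2}$.

\emph{Linearization.} Write $V_i=\sqrt{1-\theta}\,V_i'+\sqrt\theta\,V_i''$ with independent copies $V',V''$ of the whole family. Here $\theta=\omega/\ell$ with a fixed $\omega\ge1$. Put $\sigma=(m\ell)^{-1/2}$, so that $\theta c\le\sqrt6\,\omega\sigma$. For a null pair $e$, the Gram matrices $B,B',B''$ of the three families satisfy
$$
B=B^\circ+\sqrt{\theta(1-\theta)}\,\Gamma+\theta(B''-I),\qquad B^\circ=(1-\theta)B'+\theta I,
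$$
where $\Gamma_{ab}=\langle V'_a,V''_b\rangle+\langle V''_a,V'_b\rangle$.

Condition on $V'$ and suppose that its pair $e$ is regular. We have $a_k\le5/m$ for all $k$ and $a_k\ge1/(8m)$ for $k\le k_0$. So for every symmetric $T$ the variable $\tr(T\Gamma)$ is centred normal with variance $\asymp\|T\|^2/m$. Also $E\|B''-I\|^2\le C/m$. The matrix $B^\circ$ stays in a compact set of positive definite matrices, where $\cor$ is smooth with nonzero gradient. Since $\theta/\sqrt m=o(\sigma)$, Taylor's formula gives, uniformly,
\begin{equation}\label{linear}
\cor B=\cor B^\circ+Y_e+o_P(\sigma),\qquad|\cor B^\circ|\ge(1-C\theta)|\cor B'| .
\end{equation}
Here $Y_e$ is linear in $V''$ and has variance $\asymp\omega\sigma^2$.

For a constant $b$, let $C_e$ be the event that the pair $e$ of $V'$ is regular and $|\cor B'|\ge c-b\sigma$. Put
$$
E_e=\{|\cor B|>c\},\qquad A_e=C_e\cap\{|\cor B^\circ+Y_e|>c\}.
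$$
By (\ref{linear}), on $C_e$ the probability $P(E_e\mid V')$ is bounded below by a positive constant depending on $b,\omega$, while $P(E_e\triangle A_e\mid V')=o(1)$. So $P(C_e)=O(p_\xi)$ and $P((E_e\triangle A_e)\cap C_e)=o(p_\xi)$.

The families $V$ and $V'$ are exchangeable. Apply (\ref{linear}) with their roles reversed. For any $\varepsilon>0$ and large $b$ it gives $P(E_e\setminus C_e)\le\varepsilon p_\xi+2e^{-m}$. Summing over the null pairs,
\begin{equation}\label{symdiff}
\sum_eP(E_e\triangle A_e)\le\varepsilon\lambda_0+o(1).
\end{equation}

\emph{Comparison.} Given $V'$, each $A_e$ is empty or is a union of two disjoint Gaussian half-spaces. Put $\pi_e=P(A_e\mid V')$. Then $\pi_e\le P(E_e\mid V')+o(1)$ uniformly. By Gaussian hypercontractivity,
$$
\sum_eE\big[P(E_e\mid V')^2\big]\le Mp_\xi^{2/(2-\theta)}\le\lambda_0e^{-\omega/2}.
$$
So $\max\pi_e$ is arbitrarily small, with probability arbitrarily close to one, when $\omega$ is large. By (\ref{symdiff}), $E\sum\pi_e\le\lambda+\varepsilon\lambda_0+o(1)$. In particular $\sum\pi_e$ is bounded in probability independently of $\omega$. Choose $\omega$ large and then $b$. Lemma \ref{halfspaces} and Jensen's inequality give
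$$
P(\mbox{no }A_e\mbox{ occurs})\ge Ee^{-\sum\pi_e}-\varepsilon\ge e^{-\lambda-\varepsilon\lambda_0}-\varepsilon-o(1).
$$
Use (\ref{symdiff}) once more and let $\varepsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{uniform}]
Passing to subsequences, we may assume that $m/\ell\to\gamma\in[0,\infty]$ and that $m$ is constant or tends to infinity. Put $\gamma_0=4/\log(4/3)$.

\emph{Case 1: $\gamma\ge\gamma_0$.} Define $c_1$ by $(1-c_1^2)^{m/2}=N^{-1.9}$. Then $c_1\to\tau<1/2$. By Lemma \ref{two}(b), $N^3P_2\le2N^{-0.02}$ for all $c\ge c_1$. Lemma \ref{events}, applied given $\xi$, yields
$$
F_0(c)\ge1-E\exp(-Mp_\xi)-o(1),\qquad c\ge c_1 .
$$
Together with Lemma \ref{sidak} this settles $c\ge c_1$. For smaller $c$ it is enough to show that $F_0(c_1)\to1$.

If $\gamma=\infty$, then $c_1\to0$, and (\ref{hazard}) gives $p(c_1)\ge N^{-1.9}/(C\sqrt\ell)$. By Lemma \ref{two}(a), $p_\xi/p\to1$ in $L^2$. So $Mp_\xi\to\infty$ in probability, as required.

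If $\gamma<\infty$, then $\tau>0$. By Lemma \ref{spectrum}(b), $h/m$ converges on $[0,1/4)$ to $(\Phi(z)+\Phi(-Rz))/2$ with $R=(1+\tau)/(1-\tau)$. This strictly convex function has its minimum $\frac12\log(1-\tau^2)$ at $\tau(1-\tau)<1/4$. Thus $z_*\to\tau(1-\tau)$ and $H/\ell\to-1.9$ in probability. Lemma \ref{threshold} gives $F_0(c_1)\to1$.

\emph{Case 2: $\gamma<\gamma_0$ and $m\to\infty$.} Put $s=\sqrt{1+R}$ and
$$
J(s)=-\frac{\Phi(1/4)+\Phi(-R/4)}2=\frac s2-1+\frac12\log\frac4{1+s}.
$$
We have $J(2)=2/\gamma_0$ and $1/3\le J'\le1/2$ for $s\ge2$. For fixed real $x$ choose $c=c(x)$ with $s>2$ from the equation
$$
mJ(s)+x(s-2)m^{1/3}=2\ell .
$$
Then $s-2\asymp s$ and $ms\asymp\ell$. Let $z_\varepsilon=\xi_1-\varepsilon m^{-2/3}$. Note that $Rg_0(-R/4)=2(s-1)$ and that the second derivative of $\Phi(-Rz)$ near $1/4$ is $O(s)$. Parts (a) and (c) of Lemma \ref{spectrum} give
$$
h(z_\varepsilon)=-mJ(s)-m(s-2)(z_\varepsilon-1/4)+o_P(sm^{1/3}).
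$$
With probability tending to one, $h(z_{2\varepsilon})>h(z_\varepsilon)$, and then $z_*>z_{2\varepsilon}$ by convexity. Monotonicity of $D$ gives
\begin{equation}\label{sandwich}
\big(D(z_{2\varepsilon})+D(-R\xi_1)\big)/2\le H\le h(z_\varepsilon).
\end{equation}
Expand the left side in the same way and let $\varepsilon\to0$. We obtain
$$
H+2\ell=(s-2)m^{1/3}\big(x+\zeta_m+o_P(1)\big).
$$
The first factor is at least $\ell^{1/3}/C$. By Lemma \ref{threshold} and (\ref{edge}), both $F_0(c(x))$ and $\sup_\Lambda F(\Lambda,c(x))$ tend to $P(\zeta>-x)$.

\emph{Case 3: $m$ is constant.} For $x>0$ choose $c(x)$ so that $R=4\ell^2/(m^2x)$, and let $z_\varepsilon=(1-\varepsilon)\xi_1$. Then $D(z_\varepsilon)=O_P(1)$, and Lemma \ref{spectrum}(a) gives $h(z_\varepsilon)=-m\sqrt{Rz_\varepsilon}+o_P(\ell)$. As before, $z_*>z_{2\varepsilon}$ and (\ref{sandwich}) hold with probability tending to one. Hence
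$$
H+2\ell=2\ell\big(1-\sqrt{\xi_1/x}+o_P(1)\big).
$$
By Lemmas \ref{threshold} and \ref{spectrum}(d), both $F_0(c(x))$ and $\sup_\Lambda F(\Lambda,c(x))$ tend to $P(\xi_1<x)$.

In Cases 2 and 3 the common limit takes every value in $(0,1)$. Both $F_0(c)$ and $\sup_\Lambda F(\Lambda,c)$ are nonincreasing in $c$. A finite grid of values of $x$ therefore shows that their difference tends to zero uniformly in $c$.
\end{proof}

\section{Multiple testing procedures}\label{procedures}

The Bonferroni procedure of \cite{KKP} is $\delta(c_B)$, where $Mp(c_B)=\alpha$. The single-step max-T procedure calibrated under independence is $\delta(c_\alpha)$. Its critical value depends only on $n,N,\alpha$ and can be computed to any accuracy by simulation. Theorems \ref{exact} and \ref{uniform} give the following.

\begin{corollary}
If $\alpha\le1/4$ and $n-N\ge C_0\log(N/\alpha)$, then $\delta(c_\alpha)$ has maximal FWER exactly $\alpha$. It is then uniformly most powerful among the procedures $\delta(c)$ which control the FWER at level $\alpha$: for every sample it includes every edge included by any of them. For arbitrary $n>N$ and $\alpha\in(0,1)$ its maximal FWER lies between $\alpha$ and $\alpha+\varepsilon_N$.
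\end{corollary}

Indeed, control at diagonal $\Lambda$ forces $c\ge c_\alpha$. For $N\ge3$ two tests reject together with positive probability, so $c_\alpha<c_B$.

The size of the improvement depends on $m$. Under the conditions of Theorem \ref{exact}(b) it is modest: by (\ref{size}), the individual level is at most $1.2\alpha/M$. For fixed $m$ and $\alpha$ it is large. Case 3 above gives $1-c_\alpha\asymp(\log N)^{-2}$, so the individual level is of order $(\log N)^{-m}$ rather than $N^{-2}$. Theorem \ref{uniform} shows that this larger level is asymptotically safe for every covariance matrix.

\section{Concluding remarks}\label{conclusion}

The expectation stated in \cite{KKP} is confirmed exactly for $\alpha\le1/4$ and $n-N\ge C_0\log(N/\alpha)$, and up to $\varepsilon_N\to0$ in all other cases. We have not proved that $\varepsilon_N=0$, and the proof of Theorem \ref{uniform} gives no rate. The constant $C_0$ produced by our estimates is very large. For particular $n,N,c$ one can use instead the sufficient condition $\Delta\le p$ of Proposition \ref{general}, which involves at most four variables at a time.

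The exact proofs use the fact that every edge removes a true hypothesis. They therefore do not cover the step-down max-T procedure, in which the critical value is recomputed for each remaining set of hypotheses. Its validity in finite samples is left open.

\end{document}
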